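# Strongly polynomial bounds for parametric minimum cuts of symmetric submodular functions with signed criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimum cut problem for a linear combination of $k\ge2$ symmetric set functions on $n$ nodes. The individual functions need not be submodular; we consider all parameter vectors for which their combination is. This region may have exponentially many facets, even with two parameters. We show that a single list of $n^{O(k\log k)}$ cuts contains a minimum cut for every parameter vector in the region. Hence, for fixed $k$, the combinatorial facet complexity over the region is polynomial in $n$. This extends the polynomiality theorem of Aissi, Mahjoub, McCormick and Queyranne from bounded-rank hypergraphs to all symmetric submodular functions, at the price of a much larger exponent. It covers hypergraphs of any rank, independently of the number of edges, and objectives that are polynomials of fixed degree in a fixed number of parameters. For fixed $k$, a Monte Carlo algorithm finds the list with polynomially many oracle calls and arithmetic operations, without any description of the region.

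**Keywords** Parametric optimization · Global minimum cut · Symmetric submodular function · Random contraction

**Mathematics Subject Classification** 90C31 · 90C27 · 05C65

## 1 Introduction

We consider parametric global minimum cuts when the objective is an arbitrary symmetric submodular function. Let $V$ be a set of $n\ge2$ nodes. A *cut* is a set $X$ with $\emptyset\ne X\subsetneq V$. A function $f:2^V\to\mathbb R$ is *symmetric* if $f(X)=f(V\setminus X)$ for all $X$, and *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y$. Examples are the cut functions of hypergraphs with nonnegative edge costs, matroid connectivity functions, and mutual information. Queyranne's algorithm [14] finds a minimum cut of any such function in polynomial time.

Let $f^1,\dots,f^k$, with $k\ge2$, be symmetric set functions, called *criteria*. We say that the criteria are *signed* to stress that nothing else is assumed about them. For $\mu\in\mathbb R^k$ let

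$$f^*(\mu):=\min_{X\text{ a cut}}f_\mu(X),\qquad\text{where}\qquad f_\mu:=\sum_{j=1}^k\mu_jf^j .$$

Fixing $\mu_k=1$ gives the usual problem with $k-1$ parameters. The *relevant region* is the convex cone

$$M:=\{\mu\in\mathbb R^k: f_\mu\text{ is submodular}\}.$$

Following [1], we call the number of linear pieces of $f^*$ over $M$ the *combinatorial facet complexity*. A list of cuts is *complete* if it contains a minimum cut of $f_\mu$ for every $\mu\in M$. The size of a complete list bounds the facet complexity.

Mulmuley [13] and Aissi, Mahjoub, McCormick and Queyranne [1] discovered that parametric global minimum cuts have polynomial complexity, unlike parametric minimum $s$-$t$-cuts [4]. Theorem 4 of [1] treats hypergraphs $(V,E)$ of bounded rank and gives the bound $|E|^kn^{2+o(1)}$ for fixed $k$. A distinctive feature of that theorem is that the criteria may have negative edge costs: only the combined edge costs must be nonnegative, and the combined cut costs positive. Algorithms for this setting appear in [2].

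For nonnegative criteria and bounded rank, Karger [11] improved the bound to $O(n^{k+1})$. He also gave a lower bound of $\Omega(n^{k/2})$ and treated some nonlinear costs. Beideman, Chandrasekaran and Xu [3] bounded the number of Pareto optimal cuts for bounded rank. They listed the number of parametric minimum cuts for unbounded rank as open, even with nonnegative criteria. For unbounded rank, Chandrasekaran, Chekuri and Zhu [5] recently gave quasi-polynomial algorithms for the related problem with budgets on a fixed number of nonnegative criteria.

Our question is whether the theorem of [1] needs edges at all: *is submodularity of the combined objective enough?* There are two obstacles. First, the proof in [1] counts near-minimum cuts, and one expensive hyperedge containing all nodes makes every cut near-minimum. Second, we cannot reduce to submodular criteria by triangulating $M$, as the next example shows.

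**Example** Choose greedily a family $\mathcal K$ of $2^{\Omega(n)}$ cuts, closed under complements, any two of which differ in at least three nodes. Give each complementary pair in $\mathcal K$ a unit vector $a(X)=a(V\setminus X)\in\mathbb R^2$, with no two of these vectors parallel, and put $a=0$ outside $\mathcal K$. Consider the objective $|X|\,|V\setminus X|+\mu\cdot a(X)$ for $\mu\in\mathbb R^2$. Any four sets $S,\ S+u,\ S+v,\ S+u+v$ include at most one member of $\mathcal K$. So the objective is submodular exactly when $|\mu\cdot a(X)|\le2$ for all $X\in\mathcal K$, and this polygon has exponentially many sides. Moreover each $X\in\mathcal K$ is the unique minimum cut, up to complement, when $\mu$ is a large negative multiple of $a(X)$. Thus no polynomial bound holds outside the relevant region.

In this paper we answer the question affirmatively: there is always a complete list of $n^{O(k\log k)}$ cuts (Theorem 6). We know of no earlier bound polynomial in $n$ alone for signed criteria, even in hypergraphs of unbounded rank. The constant in our exponent is absolute but very large, so for bounded rank the bounds of [1, 11] remain better.

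The proof follows the random contraction scheme of Karger and Stein [12], with second differences of the objective taking the place of edge costs. Section 2 proves two facts about these differences for a single objective. Section 3 dissects the parameter space by hyperplanes, as in [1], but into a number of cells independent of $n$. Section 4 combines these tools into a contraction step and derives the bounds. Section 5 deals with computation.

## 2 Cheap cuts for a single objective

In this section $f$ is a symmetric submodular function and $Y$ is a cut, with complement $\bar Y$. We write $f(z)$ for $f(\{z\})$, and $f(u\mid S):=f(S+u)-f(S)$ for $u\notin S$. By submodularity, $f(u\mid S)$ does not increase when $S$ grows. Throughout the paper $\|\cdot\|$ is the $\ell_1$ norm, and $\|\cdot\|_P$ is the norm of the restriction to the coordinates in $P$. Inequalities, maxima, minima, absolute values and positive parts of vectors are taken coordinatewise.

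Fix a linear order on $V$. A *frame* is a partition $(U,P,P')$ of $V$, where $P$ or $P'$ may be empty. For $u\in P$ let $S_u$ be the set of nodes of $P$ that precede $u$, and similarly for $u\in P'$. Let $O_u$ be the one of $Y,\bar Y$ that does not contain $u$. Define the *profile* $x_v$ of a node $v\in U$, and the *ceiling* $m$ of the cut, by

$$x_v(u):=f(u\mid S_u)-f(u\mid S_u+v),\qquad m(u):=f(u\mid S_u)-f(u\mid S_u\cup O_u)\qquad(u\in P\cup P').$$

In a graph, $x_v(u)$ is twice the cost of edge $uv$. Profiles are linear in $f$ and do not depend on $Y$. If $v\in O_u$ then $x_v(u)\le m(u)$ by submodularity. Hence

$$x_v(u)>m(u)\quad\Longrightarrow\quad Y\text{ does not separate }u\text{ and }v. \tag{1}$$

For $v\in U$ and a nonempty set $J\subseteq U-v$, put

$$w_v:=\sum_{j\in J}\|x_v-x_j\|,\qquad \sigma_v:=\Big\|\big(x_v-\max_{j\in J}x_j\big)^+\Big\|\le w_v. \tag{2}$$

In a hypergraph, $f(Y)<f(z)$ says that the cut edges missing $z$ cost less than the uncut edges containing $z$. This observation underlies the contraction algorithms of [5, 6]. The first lemma is a substitute for it in the absence of edges.

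**Lemma 1** *If $U\cap Y=\{z\}$ and $f(Y)<f(z)$, then $\|(m-x_z)^+\|<2\sigma_z$ for every nonempty $J\subseteq U-z$.*

*Proof* Let $R=U-z$, $A=P\cap Y$, $B=P\setminus Y$, and define $A',B'$ likewise from $P'$. For $u\in A\cup A'$ let $x_R(u)=f(u\mid S_u)-f(u\mid S_u\cup R)$. Since $J\subseteq R\subseteq\bar Y$, we have $\max_{j\in J}x_j(u)\le x_R(u)\le m(u)$. Therefore

$$\sum_{u\in A\cup A'}(x_z-x_R)(u)\le\sigma_z\qquad\text{and}\qquad\sum_{u\in A\cup A'}(x_z-m)^+(u)\le\sigma_z. \tag{3}$$

We first treat the coordinates outside $Y$. By definition,

$$\sum_{u\in B}(m-x_z)(u)-\sum_{u\in A}(x_z-x_R)(u)=\sum_{u\in P}f(u\mid S_u+z)-\sum_{u\in B}f(u\mid S_u\cup Y)-\sum_{u\in A}f(u\mid S_u\cup R).$$

The first two sums on the right telescope. The third is at least $\sum_{u\in A}f(u\mid S_u\cup B\cup R)=f(P\cup R)-f(B\cup R)$. So the right-hand side is at most

$$f(Y)-f(z)+\big[f(P+z)-f(P\cup R)\big]+\big[f(B\cup R)-f(B\cup Y)\big].$$

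Add the corresponding inequality for $P'$. The complements of $P+z$, $P\cup R$, $B\cup R$, $B\cup Y$ are $P'\cup R$, $P'+z$, $B'\cup Y$, $B'\cup R$, respectively. By symmetry the brackets cancel, leaving $2(f(Y)-f(z))<0$. Since $m\ge x_z$ on $B\cup B'$, the first inequality in (3) gives

$$\sum_{u\in B\cup B'}(m-x_z)^+(u)<\sigma_z. \tag{4}$$

Now let $u\in A$. Then $(m-x_z)(u)\le f(u\mid (S_u\cap A)+z)-f(u\mid S_u\cup\bar Y)$. Summing, and noting that $A\cup\bar Y$ is the complement of $A'+z$, we get

$$\sum_{u\in A}(m-x_z)(u)\le f(Y)-f(z)+\big[f(A+z)-f(A'+z)\big].$$

Adding the corresponding inequality for $A'$ shows that $\sum_{u\in A\cup A'}(m-x_z)(u)<0$. With the second inequality in (3), this gives $\sum_{u\in A\cup A'}(m-x_z)^+(u)<\sigma_z$. Together with (4), this proves the lemma. □

Let $\varepsilon=1/400$. Given $v\in U$ and $r\in J\subseteq U-v$, we say that the triple $(v,J,r)$ has

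- *type A* if $\sum_{u\in P}(m-x_v)(u)-2\sigma_v\ge\varepsilon w_v$;
- *type B* if $J=\{r\}$ and $\|(x_v-\max(x_r,m))^+\|_P\ge\varepsilon\big(w_v+\|(m-x_r)^+\|_P\big)$;
- *type C* if $J=\{r\}$ and $\|(\min(x_v,x_r)-m)^+\|_P\ge\varepsilon w_v$.

In type A, node $v$ violates the conclusion of Lemma 1 by a margin. In types B and C its profile rises above the ceiling by a margin, so that (1) applies. The margins are proportional to $w_v$, which will let us work with approximate profiles.

**Lemma 2** *If $|U|=9$ then, after possibly exchanging $P$ and $P'$, some triple has type A, B or C.*

*Proof* Suppose that no triple has type B or C, before or after the exchange. Put $\kappa_v=\|(m-x_v)^+\|$ and $\pi_v=\|(x_v-m)^+\|$. For distinct $v,r\in U$ we have

$$(x_v-m)^+=(x_v-\max(x_r,m))^++(\min(x_v,x_r)-m)^+,$$

so adding the four failed inequalities gives $\pi_v\le4\varepsilon\|x_v-x_r\|+\varepsilon\kappa_r$. Also $\|x_v-x_r\|\le\kappa_v+\kappa_r+\pi_v+\pi_r$. Adding the inequality with $v$ and $r$ exchanged yields

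$$\pi_v+\pi_r\le\frac{9\varepsilon}{1-8\varepsilon}(\kappa_v+\kappa_r)\le10\varepsilon(\kappa_v+\kappa_r). \tag{5}$$

Name the nodes of $U$ as $0,\dots,8$ so that $\kappa_0\ge\dots\ge\kappa_8$. Let $y_i=\max_{j\ge i}x_j$ and $K_i=\|(m-y_i)^+\|$. Then $0\le K_0\le\dots\le K_8=\kappa_8$, so some $i<8$ has $K_{i+1}-K_i\le\kappa_8/8\le\kappa_i/8$.

Take $v=i$, $J=\{i+1,\dots,8\}$ and any $r\in J$. By (5), $\pi_i+\pi_j\le20\varepsilon\kappa_i$ for $j\in J$. Hence $w_i\le8(2+20\varepsilon)\kappa_i\le17\kappa_i$. Splitting each interval $[y_{i+1}(u),y_i(u)]$ at $m(u)$ gives

$$\sigma_i=\|y_i-y_{i+1}\|\le K_{i+1}-K_i+\pi_i\le(1/8+20\varepsilon)\kappa_i.$$

Exchange $P$ and $P'$ if necessary so that $\|(m-x_i)^+\|_P\ge\kappa_i/2$. Then

$$\sum_{u\in P}(m-x_i)(u)-2\sigma_i\ge\kappa_i/2-\pi_i-2\sigma_i\ge(1/4-60\varepsilon)\kappa_i\ge17\varepsilon\kappa_i\ge\varepsilon w_i,$$

so the triple has type A. □

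## 3 Dissecting the parameter space

We need a version of Clarkson's cuttings [8]. We recall the standard argument in order to record the dependence on $k$. Signs take values in $\{-,0,+\}$.

**Lemma 3** *Given finitely many linear forms on $\mathbb R^k$ and $0<\alpha<1/2$, we can cover $\mathbb R^k$ by $(k/\alpha)^{O(k)}$ cells so that, on each cell, all but at most a fraction $\alpha$ of the forms have constant sign.*

*Proof* Sample $q=\lceil Ck^2\alpha^{-1}\log(k/\alpha)\rceil$ of the forms independently, where $C$ is a large constant, and add the $k$ coordinate forms. Their kernels divide $\mathbb R^k$ into $q^{O(k)}$ closed pointed cones. Each is covered by at most $(q+k)^k$ cones generated by at most $k$ of its extreme rays: cover its facets recursively, and join the pieces to one fixed extreme ray. For each subset of the generators of such a cone, take their strictly positive combinations as a cell, the empty subset giving $\{0\}$. There are $q^{O(k)}$ cells.

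Say that a form *crosses* a cell if it is positive on one generator and negative on another. All other forms have constant sign on the cell, and no sampled form crosses a cell.

A ray is determined up to sign by $k-1$ of the $q+k$ forms. So each cell has one of $q^{O(k^2)}$ descriptions, each involving at most $k^2$ of the samples. For a fixed description, the probability that it defines a set crossed by more than a fraction $\alpha$ of the forms, but by none of the other samples, is at most $(1-\alpha)^{q-k^2}$. For large $C$, the union bound shows that the construction succeeds with probability at least $1/2$. □

For a vector $x\ne0$ let $x^\circ=x/\|x\|$, and let $0^\circ=0$. A linear map $\Theta$ from $\mathbb R^k$ to some space $\mathbb R^D$ is *$\eta$-stable* on a cell if there is a vector $e\ge0$ with $\|e\|\le\eta$ such that

$$|\Theta(\mu)^\circ-\Theta(\nu)^\circ|\le e\qquad\text{for all }\mu,\nu\text{ in the cell.}$$

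It is important that one error vector serves the whole cell. If $\eta<1$, a stable map vanishes everywhere or nowhere on the cell. The next proof uses an Auerbach basis, as is done in $\ell_1$ regression [9].

**Lemma 4** *Given finitely many linear maps on $\mathbb R^k$ and $0<\eta<1/2$, we can cover $\mathbb R^k$ by $(k/\eta)^{O(k)}$ cells so that, on each cell, all but at most a fraction $\eta$ of the maps are $\eta$-stable.*

*Proof* Consider one nonzero map $\Theta$. Choose a basis $b_1,\dots,b_d$ of its image consisting of unit vectors and having the largest absolute determinant. By Cramer's rule, each $x$ in the image is $\sum_i\xi_i(x)b_i$ with $|\xi_i(x)|\le\|x\|$. Let $b=\sum_i|b_i|$, so $\|b\|\le k$, and let $L=\lceil k(k+1)/\eta\rceil$. The *tests* of $\Theta$ are the forms $\xi_i-(a/L)\xi_j$, for all $i,j$ and all integers $|a|\le L$. There are at most $h:=k^2(2L+1)$ of them.

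Suppose that every test has the same sign at $x$ and $y$. Then either both vectors vanish, or some index $j$ maximizes $|\xi_j|$ at both, with the same sign. In the latter case put $\tilde x=x/|\xi_j(x)|$ and $\tilde y=y/|\xi_j(y)|$. Their coefficients lie in $[-1,1]$ and differ by at most $1/L$. Thus $|\tilde y|\le b$ and $|\tilde x-\tilde y|\le b/L$. Their norms are at least 1 and differ by at most $k/L$. Hence

$$|x^\circ-y^\circ|\le\frac{|\tilde x-\tilde y|}{\|\tilde x\|}+|\tilde y|\,\Big|\frac1{\|\tilde x\|}-\frac1{\|\tilde y\|}\Big|\le\frac{k+1}{L}\,b=:e,$$

and $\|e\|\le\eta$. So $\Theta$ is $\eta$-stable on any cell where its tests, composed with $\Theta$, have constant signs. Apply Lemma 3 to the tests of all the maps, with $\alpha=\eta/h$. □

## 4 Minimum cuts with multiple signed criteria

A cut $Y$ is *cheap* for $f$ if $|Y|\le n/2$ and $f(Y)<f(z)$ for all $z\in Y$. If no singleton is a minimum cut, then the smaller side of any minimum cut is cheap. A partition of $V$ *preserves* $Y$ if $Y$ is a union of parts.

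Our plan is to shrink $V$ by a constant factor without knowing $\mu$ or $Y$. We sample eight reference nodes and a set $P$. By Lemma 2, with constant probability a constant fraction of the nodes have a common type. We then guess a cell containing $\mu$, which gives approximate profile differences for most nodes. Each type has its own merging rule.

Let $\zeta=\varepsilon^2/16$, and let $\eta\le\zeta/2$ be a small positive absolute constant, fixed below. Suppose we have chosen a partition $(R,P,Q)$ of $V$ with $|R|=8$, together with $r\in J\subseteq R$ and $t\in Q$. For each $v\in Q$, take the profiles of $f_\mu$ in the frame $(R+v,P,Q-v)$. Their defining formulas make sense for all $\mu\in\mathbb R^k$. Define the linear maps

$$\Psi_v(\mu):=(x_v-x_j)_{j\in J},\qquad\Theta_v:=(\zeta\Psi_v,\Psi_t).$$

With $w_v=\|\Psi_v\|$ and $\sigma_v$ as in (2), define the following functions of $\mu$:

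$$N_v:=\|\Theta_v\|=w_t+\zeta w_v,\qquad\psi_v:=(x_v-x_r)|_P,\qquad H_v:=\sum_{u\in P}\psi_v(u)+2\sigma_v.$$

Note that $H_v$ is a positively homogeneous, 3-Lipschitz function of $\Psi_v$. In particular $|H_v|\le3w_v$.

Call $v$ *stable* on a cell if the tests in Lemma 4 certify that $\Theta_v$ is $\eta\zeta$-stable there. Then $\Psi_v/N_v$ varies over the cell within an error vector of norm at most $\eta$, and $w_t/N_v$ varies by at most $\eta$. (Quotients by $N_v=0$ are taken to be zero.)

Pick any point $\nu$ of the cell. Let $h_v$ and $\theta_v$ be the values of $H_v/N_v$ and $w_t/N_v$ at $\nu$. Let $p_v$ be the value of $\psi_v/N_v$ at $\nu$, minus the corresponding part of the error vector. Then, throughout the cell,

$$p_v\le\frac{\psi_v}{N_v},\qquad\Big\|\frac{\psi_v}{N_v}-p_v\Big\|\le2\eta,\qquad\Big|\frac{H_v}{N_v}-h_v\Big|\le3\eta,\qquad\Big|\frac{w_t}{N_v}-\theta_v\Big|\le\eta. \tag{6}$$

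**Algorithm 1** CONTRACT

*Input:* symmetric functions $f^1,\dots,f^k$ on $V$. *Output:* a partition of $V$.

1. Choose uniformly at random an 8-set $R\subseteq V$, a pair $(J,r)$ with $r\in J\subseteq R$, a subset $P\subseteq V\setminus R$, and a node $t\in Q:=V\setminus(R\cup P)$. If $Q=\emptyset$, return the partition into singletons.
2. Apply Lemma 4, with parameter $\eta\zeta$, to the maps $\Theta_v$, $v\in Q$. Choose a cell uniformly at random, and compute $p_v,h_v,\theta_v$ for its stable nodes.
3. Choose $\lambda$ uniformly among the multiples of $\varepsilon/2$ in $[-3,4]$. Draw independent exponential variables $\tau_u$, $u\in P$, of mean 1.
4. Apply one of the following rules, chosen uniformly at random, and return the resulting partition.
   - *Rule 0:* merge into one part all stable $v$ with $N_v=0$ on the cell.
   - *Rule A:* merge into one part all stable $v$ with $h_v-\lambda\theta_v\le-7\eta$.
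   - *Rule B:* merge each stable $v$ with every $u\in P$ such that $\tau_u<p_v(u)$.
   - *Rule C:* merge into one part all stable $v$ such that $\theta_v\ge1-\zeta-\eta$ and $\tau_u>-p_v(u)$ for all $u\in P$.

**Proposition 5** *There are absolute constants $n_0$ and $\gamma>0$ with the following property. If $n\ge n_0$, $\mu\in M$ and $Y$ is cheap for $f_\mu$, then with probability at least $k^{-O(k)}$, Algorithm 1 returns a partition that preserves $Y$ and has at most $(1-\gamma)n$ parts.*

*Proof* All functions of the parameter are evaluated at $\mu$, and all constants in $\Omega(\cdot)$ are absolute.

*Finding many nodes of one type.* Besides $R,J,r,P$, choose $v$ uniformly in $V\setminus R$, and let $U=R+v$. Since $|\bar Y|\ge n/2$, with probability $\Omega(1)$ we have $U\subseteq\bar Y$ and $v\in Q$. Given this event and $U$, the set $P$ is a uniform subset of $V\setminus U$. Independently of $P$, the triple $(v,J,r)$ is uniform among the $9\cdot2^{10}$ triples of $U$. By Lemma 2 it has a type with probability at least $1/(9\cdot2^{11})$.

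By averaging, there is an absolute constant $\beta>0$ such that the following holds with probability at least $\beta$ over $R,J,r,P$:

> $R\subseteq\bar Y$, and there is a set $G\subseteq Q$ of at least $\beta n$ nodes $v$ whose triples $(v,J,r)$ all have the same type.

Condition on such an outcome. We fix $\eta=\min\{\zeta/2,\beta/14\}$.

The restrictions of $m$ and $x_r$ to $P$ do not depend on $v\in Q$. Put $H^*:=\sum_{u\in P}(m-x_r)(u)$, so that $H^*-H_v=\sum_{u\in P}(m-x_v)(u)-2\sigma_v$. Lemma 1 gives

$$H_z>H^*\quad\text{and}\quad w_z>0\qquad\text{for every }z\in Y\cap Q. \tag{7}$$

Whatever $t$ is, the chosen cell contains $\mu$ with probability at least $k^{-O(k)}$, and each rule is chosen with probability $1/4$. Below we condition on these two choices being the right ones. Then (6) holds at $\mu$, and at most $\beta n/14$ nodes of $Q$ are not stable.

Let $Z$ be the number of nodes of $Q$ that the rule merges. In each case we find an event $\mathcal E$, on which $Y$ is preserved, such that

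$$\mathbb E[Z\cdot\mathbf 1_{\mathcal E}]=\Omega(n). \tag{8}$$

This suffices. Indeed, since $Z\le n$, it implies that with probability $\Omega(1)$ the cut is preserved and $Z=\Omega(n)$. The partition then has at most $n-Z/2$ parts.

**Case 0.** *At least half of the nodes of $G$ have $w_v=0$.* With probability at least $\beta/2$, node $t$ is one of them; condition on this. Rule 0 then merges exactly the stable nodes with $w_v=0$. There are $\Omega(n)$ of them, and by (7) none lies in $Y$. So (8) holds.

In the other cases, sort the nodes of $G$ with $w_v>0$ by increasing $w_v$. Divide them into consecutive groups $G^-,G^0,G^+$, each of size at least $\beta n/7$; this is possible for large $n_0$. With probability at least $\beta/7$ we have $t\in G^0$; condition on this. Then $w_t>0$, so all $N_v$ are positive, and

$$w_v\le w_t\ \text{ and }\ N_v\le(1+\zeta)w_t\quad(v\in G^-),\qquad w_v\ge w_t\ \text{ and }\ N_v\le2w_v\quad(v\in G^+).$$

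Each of $G^-$ and $G^+$ contains at least $\beta n/14$ stable nodes.

**Case A.** *The common type is A.* Then $H_v\le H^*-\varepsilon w_v$ for $v\in G$. In particular $H^*\ge H_t\ge-3w_t$. Let $\mathcal E$ be the event that $\lambda$ is the largest of its possible values with $\lambda w_t\le H^*$. It has probability $\Omega(1)$.

By (6), $h_v-\lambda\theta_v$ is within $7\eta$ of $(H_v-\lambda w_t)/N_v$. On $\mathcal E$, every node merged by Rule A therefore has $H_v\le\lambda w_t\le H^*$, and lies outside $Y$ by (7).

If $\lambda=4$, then $(H_v-\lambda w_t)/N_v\le-w_t/N_v\le-1/2$ for $v\in G^-$. If $\lambda<4$, then $H^*<(\lambda+\varepsilon/2)w_t$, so for $v\in G^+$,

$$\frac{H_v-\lambda w_t}{N_v}\le\frac{\varepsilon w_t/2-\varepsilon w_v}{N_v}\le-\frac\varepsilon4 .$$

Since $14\eta\le\varepsilon/4$, all stable nodes of $G^-$ or all stable nodes of $G^+$ are merged. This proves (8).

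**Case B.** *The common type is B.* Let $g=(m-x_r)^+|_P$. The type B inequality for $t$ gives $\varepsilon\|g\|\le w_t$. Let $\mathcal E$ be the event that $\tau_u>g(u)/w_t$ for all $u\in P$. Its probability is $\exp(-\|g\|/w_t)\ge\exp(-1/\varepsilon)$.

If Rule B merges $v$ with $u$ on $\mathcal E$, then

$$\psi_v(u)\ge N_vp_v(u)>w_t\tau_u>g(u)\ge m(u)-x_r(u).$$

So $x_v(u)>m(u)$, and $Y$ is preserved by (1).

Let $v\in G^+$ be stable. Given $\mathcal E$, the variables $\tau_u-g(u)/w_t$ are again independent exponentials. So $v$ is merged with conditional probability $1-\exp(-\|(p_v-g/w_t)^+\|)$. Type B gives $\|(\psi_v-g)^+\|\ge\varepsilon w_v$. Since $N_vg/w_t=g+\zeta w_vg/w_t$, we obtain

$$\Big\|\Big(p_v-\frac g{w_t}\Big)^+\Big\|\ge\frac{\|(\psi_v-g)^+\|-\zeta w_v\|g\|/w_t}{N_v}-2\eta\ge\frac{\varepsilon-\zeta/\varepsilon}{2}-2\eta\ge\frac\varepsilon8 .$$

Summing over the stable nodes of $G^+$ proves (8).

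**Case C.** *The common type is C.* Let $a=(x_r-m)^+|_P$ and $c=1-2\zeta$. Let $\mathcal E$ be the event that $\tau_u<c\,a(u)/w_t$ for some $u\in P$.

On $\mathcal E$, fix such a node $u$. Every $v$ merged by Rule C has $w_t/N_v\ge1-\zeta-2\eta\ge c$, so

$$\psi_v(u)\ge N_vp_v(u)>-N_v\tau_u>-a(u)=m(u)-x_r(u).$$

By (1), all merged nodes lie on the same side as $u$, and $Y$ is preserved.

Let $v\in G^-$ be stable. Then $w_t/N_v\ge1-\zeta$, so $v$ satisfies the condition on $\theta_v$ in Rule C. Put $d=(-\psi_v)^+$, so that $\|d\|\le w_v\le w_t$ and $(a-d)^+=(\min(x_v,x_r)-m)^+|_P$. The type C inequality for $t$ gives $\|a\|\ge\varepsilon w_t$. Together with the one for $v$, it yields

$$\|(a-d)^+\|\ge\max\{\varepsilon w_v,\ \varepsilon w_t-w_v\}\ge\varepsilon^2w_t/2=8\zeta w_t.$$

By (6), the vector $D=(-p_v)^+$ exceeds $d/w_t$ by at most $2\eta$ in total. So $\|D\|\le2$. Using $(ca-d)^+\ge c(a-d)^+-2\zeta d$, we also get

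$$\|(ca/w_t-D)^+\|\ge8c\zeta-2\zeta-2\eta\ge4\zeta.$$

Node $v$ is merged when $\tau_u>D(u)$ for all $u$, which has probability at least $\exp(-2)$. Given this, $\mathcal E$ has probability at least $1-\exp(-4\zeta)$. Summing over the stable nodes of $G^-$ proves (8), and completes the proof. □

*Contracting* a partition means taking its parts as the new nodes and evaluating each criterion on unions of parts. This preserves symmetry, and it preserves the submodularity of $f_\mu$ for each $\mu\in M$. We now iterate Proposition 5.

**Theorem 6** *Let $f^1,\dots,f^k$, $k\ge2$, be symmetric set functions on $n\ge2$ nodes. There is a list of $n^{O(k\log k)}$ cuts that contains a minimum cut of $f_\mu$ for every $\mu\in\mathbb R^k$ such that $f_\mu$ is submodular. In particular, the combinatorial facet complexity over $M$ is $n^{O(k\log k)}$.*

*Proof* Define a *run* as follows. If fewer than $n_0$ nodes remain, output all cuts and stop. Otherwise output all singletons and call Algorithm 1. If the number of parts is at most $1-\gamma$ times the current number of nodes, contract the partition and repeat; otherwise stop. All outputs are read as cuts of the original ground set. A run has $O(\log n)$ stages and outputs $O(n)$ cuts.

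Fix $\mu\in M$, and suppose that the current instance still has minimum cut value $f^*(\mu)$. Either the current stage outputs a minimum cut, or no singleton is optimal. In the latter case some minimum cut is cheap. By Proposition 5, with probability at least $k^{-O(k)}$ the run continues with the same minimum value. So a run outputs a minimum cut of $f_\mu$ with probability at least

$$p=k^{-O(k\log n)}=n^{-O(k\log k)}.$$

The set of minimum cuts of $f_\mu$ is determined by the signs of at most $4^n$ linear forms $f_\mu(X)-f_\mu(X')$ on $\mathbb R^k$. These have $2^{O(kn)}$ sign patterns. Choose one representative for each pattern that occurs in $M$. By the union bound, $O(kn/p)$ independent runs output a minimum cut for every representative, with probability at least $1-2^{-n}$. Their outputs then form a complete list of $O(kn^2/p)$ cuts. □

Since the criteria are arbitrary symmetric functions, we may take them to be the coefficients of a polynomial.

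**Corollary 7** *Let $g_s$, $s\in\mathbb R^d$, be symmetric set functions on $n$ nodes such that each $g_s(X)$ is a polynomial in $s$ of degree at most $\Delta$. For fixed $d$ and $\Delta$, a list of $n^{O(1)}$ cuts contains a minimum cut of every $g_s$ that is submodular.*

For a hypergraph $(V,E)$, let $\delta(X)$ denote the *cut-set* of $X$, that is, the set of edges meeting both $X$ and its complement.

**Corollary 8** *Consider a hypergraph of any rank on $n$ nodes, with edge costs $c_\mu=\sum_{j=1}^k\mu_jc^j$, where $c^j:E\to\mathbb R$.*

(i) *Over the region where all $c_\mu(e)\ge0$, the combinatorial facet complexity is $n^{O(k\log k)}$.*

(ii) *The number of cut-sets that are minimum for some $\mu$ with all $c_\mu(e)>0$ is $n^{O(k^2\log k)}$.*

*Proof* Part (i) is a special case of Theorem 6.

For (ii), let $\mathcal F$ be the list from that theorem. The signs of $f_\mu(X)-f_\mu(X')$, for $X,X'\in\mathcal F$, divide the open cone $\{\mu:c_\mu>0\}$ into $|\mathcal F|^{O(k)}$ relatively open convex sets. On each of them $f^*$ is linear. So for every cut $X$, the nonnegative linear function $f_\mu(X)-f^*(\mu)$ vanishes everywhere or nowhere on the set, and the minimum cuts are the same throughout it. Finally, a hypergraph with positive edge costs has at most $\binom n2$ minimum cut-sets [7, 10]. □

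After discarding edges whose costs are all zero, part (ii) includes the case of nonnegative criteria and positive multipliers asked about in [3].

**Remark 9** The exponent in Theorem 6 is optimal up to a factor $O(\log k)$; compare the lower bound in [11]. Join two nodes by $\ell$ internally disjoint paths with $L$ edges each. Give edge $i$ of path $j$ the cost $1+\ell(s_j-i)^2$. These costs are linear in the $k=2\ell+1$ quantities $1,s_j,s_j^2$. For each $s\in\{1,\dots,L\}^\ell$, the unique minimum cut-set consists of edge $s_j$ of each path $j$. So, for fixed odd $k$, a complete list may need $\Omega(n^{(k-1)/2})$ cuts.

## 5 Algorithms

The criteria are now given by value oracles. We count oracle calls, exact arithmetic operations, comparisons, and draws of uniform or exponential random variables as unit steps.

**Theorem 10** *For fixed $k$, a Monte Carlo algorithm takes a number of steps polynomial in $n$ and returns a list of $n^{O(k\log k)}$ cuts that is complete with probability at least $1-2^{-n}$. It needs no description of $M$.*

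*Proof* Neither Algorithm 1 nor the runs in Theorem 6 refer to $M$; in particular, the point $\nu$ need not lie in $M$. So it suffices to implement one call of Algorithm 1.

The matrices of the maps $\Theta_v$ have $O(n)$ rows and $k$ columns, and $O(kn^2)$ oracle calls determine them all. In Lemma 4, the unit ball of an image of dimension $d\le k$ is a polytope. Each of its vertices lies on a line cut out in the image by $d-1$ coordinate hyperplanes, so there are $O(n^{k-1})$ candidates. Since the determinant is multilinear, a maximizing basis can be found among these by enumeration.

The sample in Lemma 3 has size depending only on $k$. We draw it once, which at most halves the success probability in Proposition 5. Evaluating the tests at the generators of the chosen cell identifies the stable nodes. We take $\nu$ to be the sum of those generators, and the proof of Lemma 4 gives the error vectors explicitly. The four rules then take $O(n^2)$ steps. □

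The lower envelope of the listed linear functions agrees with $f^*$ on $M$ whenever the list is complete. For fixed $k$ it can be constructed in polynomial time by a convex hull algorithm, as in [1].

## 6 Conclusion

We have shown that, for a fixed number of criteria, the polynomial facet complexity of parametric global minimum cuts needs only symmetry of the criteria and submodularity of the combined objective. It does not require bounded rank, few near-minimum cuts, or a relevant region with few facets.

Our proof leaves a gap between the exponents $\Omega(k)$ and $O(k\log k)$, and its constants are far too large for practical use. The logarithmic factor comes only from the number of cells in Lemma 4.

**Open Problem** Is there always a complete list of $n^{O(k)}$ cuts? Can a complete list be found deterministically in polynomial time for fixed $k$?
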